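# Towards an Optimal Identification of Mismatched Clusters in Feature Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Pairwise Embedding Comparison (SPEC) method of Jalali, Dibaei Nia and Farnia uses a kernel difference matrix to find samples that one embedding clusters and another does not. Its main theorem bounds a localization error of the eigenvectors by $4(\epsilon_1^2+\epsilon_2)$. Here $\epsilon_1$ bounds the coupling of the cluster to the other samples under the first embedding, and $\epsilon_2$ bounds its weight under the second. In this work, we show that a screening step removes the $\epsilon_2$ term. Under the same two conditions, the screened matrix has localization error at most $2\epsilon_1^2$. With no eigengap assumption, it retains the mismatched clusters and discards the shared ones up to Frobenius error $O(\epsilon_1)$, at a cost linear in the sample size. For a gap $\gamma\gg\epsilon_1+\epsilon_2$, the eigenvector error falls from $2\sqrt{\epsilon_1^2+\epsilon_2}/\gamma$ to $(1+o(1))\epsilon_1/\gamma$, which no method can improve. We also find the optimal constant for the original matrix and the exact limit of all basis-free spectral methods.

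## 1. Introduction

Two embedding models can score equally well on a benchmark and still organize a dataset differently. One way to explain the difference is to exhibit a group of samples that only one of them treats as a cluster. SPEC (Jalali et al., 2025) looks for such groups in the leading eigenvectors of $\Lambda=A-B$, where $A$ and $B$ are the normalized kernel matrices of the two embeddings on $n$ reference samples.

The guarantee for SPEC says that an eigenvector with gap $\gamma$ has norm at most $2\sqrt{\epsilon_1^2+\epsilon_2}/\gamma$ outside the mismatched cluster. We call this norm the *leakage*. The bound is informative only when $\epsilon_2<\gamma^2/4$. Since $\epsilon_2\ge 1/n$, it says nothing about a cluster of $k\le2\sqrt n$ samples with gap $k/n$, even if the first embedding isolates that cluster perfectly. Section 6 shows that the SPEC eigenvector can indeed fail to localize in this range.

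In this work, we introduce *screened SPEC*. It builds candidate directions from the first kernel and uses the second only to decide which samples to keep. As a result, $\epsilon_2$ disappears from the error and only sets the smallest cluster weight that can be resolved. The method takes thresholds as input, which SPEC does not. We also analyze the parameter-free matrix $A-2B$. For $\epsilon_1+\epsilon_2\ll\gamma$, the guarantees compare as follows.

| Matrix | Leakage bound | Optimality |
|---|---|---|
| $A-B$ (Jalali et al., 2025) | $2\sqrt{\epsilon_1^2+\epsilon_2}/\gamma$ | the order $\sqrt{\epsilon_2}/\gamma$ occurs (Section 6) |
| $A-2B$ (Theorem 3) | $\bigl(\epsilon_1+\sqrt{\epsilon_1^2+4\gamma\epsilon_2}\bigr)/(2\gamma)$ | optimal among basis-free rules |
| screened (Corollary 1) | $(1+o(1))\,\epsilon_1/\gamma$ | optimal among all rules |

Our contributions are:

- Removing $\epsilon_2$ from the localization error, with a gap-free recovery guarantee,
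- Computing the screened matrix in time linear in $n$,
- Determining the best possible guarantees for SPEC itself and for all basis-free rules,
- Proving that the leakage and the resolution threshold of screened SPEC are optimal.

## 2. Related Work

**Comparison of Embeddings.** The closest work is Jalali et al. (2025), whose setting and conditions we adopt. KODA (Wu et al., 2026) maximizes $v^\top Av$ over unit vectors subject to a bound on $v^\top Bv$, and comes with bounds on sampling and random-feature error. X-PEC (Ghasemi Madani et al., 2026) compares graph Laplacians and has stability and invariance guarantees. To our knowledge, Theorem 1 and Corollary 1 of Jalali et al. remain the best localization bounds under their conditions. Our lower bound for basis-free rules applies to both SPEC and KODA.

**Contrastive Spectral Methods.** Weighted differences $A-tB$ are the basis of contrastive PCA (Abid et al., 2018) and also arise in KODA. What Theorem 3 adds is the sharp guarantee at $t=2$ and its optimality. DiSC (Sristi et al., 2022) projects out the leading eigenvectors of one graph to find clusters of another, and is analyzed in a stochastic block model.

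**Perturbation Theory and Spectral Clustering.** Several of our tools are known. Lemma 1 is a case of an inequality of Kittaneh (1985), and passing from residuals to angles follows Davis and Kahan (1970). Spectral soft thresholding is standard (Cai et al., 2010). So are normalizing the spectral coordinates of each sample (Ng et al., 2001) and charging misclassified samples to a Frobenius error (Lei and Rinaldo, 2015). The new ingredients are the screening test and its analysis.

## 3. Preliminaries

### 3.1. Embeddings and kernel matrices

Let $K_{\psi_1},K_{\psi_2}$ be the kernel matrices of two embeddings on $n$ samples. The kernels are normalized, so both matrices are positive semi-definite (PSD) with unit diagonal. Conversely, every such matrix is the cosine kernel matrix of some embedding. We write
$$A=\tfrac1nK_{\psi_1},\qquad B=\tfrac1nK_{\psi_2},\qquad \Lambda=A-B .$$
For a symmetric matrix $N$, the matrix $f(N)$ is defined by applying $f$ to the eigenvalues, and $N_+$ corresponds to $f(t)=\max(t,0)$. Scalars added to matrices stand for multiples of the identity. Eigenvalues are listed in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm.

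### 3.2. Blocks and localization error

Let $\mathcal I$ be a nonempty proper subset of $\{1,\dots,n\}$. Let $P$ and $Q$ be the coordinate projectors onto $\mathcal I$ and $\mathcal I^c$, and let $N_{11},N_{12},N_{21},N_{22}$ be the corresponding blocks of $N$. For orthonormal eigenpairs $(\lambda_i,v_i)$ of $N$, the *localization error* is
$$\Xi(N)=\sum_{i=1}^n \Bigl(\operatorname{dist}(\lambda_i,\operatorname{spec}N_{11})^2\|Pv_i\|^2+\operatorname{dist}(\lambda_i,\operatorname{spec}N_{22})^2\|Qv_i\|^2\Bigr).$$

## 4. Screened SPEC: A Sample-wise Identification of Mismatched Clusters

Fix a level $\tau>0$, a tolerance $\sigma>0$ and a radius $0<\rho<1/4$. Set
$$F=(A-\tau)_+,\qquad W=(\tau-A)_+,\qquad R=B+W,\qquad \mathcal E=\{z: z^\top Rz\le\sigma\}.$$
The $j$th column $f_j$ of $F$ describes the clusters of $\psi_1$ that involve sample $j$. The convex set $\mathcal E$ contains the directions that are weak under $B$ and lie mostly in the upper spectrum of $A$. We keep a sample when its column points close to $\mathcal E$.

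**Definition 1.** Let $\delta_j=\operatorname{dist}(f_j/\|f_j\|,\mathcal E)$, with $\delta_j=\infty$ if $f_j=0$. Let $\widehat{\mathcal I}$ be any set with
$$\{j:\delta_j\le\rho\}\subseteq\widehat{\mathcal I}\subseteq\{j:\delta_j\le\rho+\rho^2\}.$$
The *screened matrix* $M$ is obtained from $F$ by setting all rows and columns outside $\widehat{\mathcal I}$ to zero.

The slack $\rho^2$ allows the distances to be computed approximately. The construction does not use $\mathcal I$. We analyze it under the two conditions of Jalali et al. (2025):

- **Condition 1:** $\|A_{12}\|_F\le\epsilon_1$.
- **Condition 2:** $\|B_{11}\|\le\epsilon_2$.

Their Theorem 1 states that $\Xi(\Lambda)\le4(\epsilon_1^2+\epsilon_2)$. Our main result is the following.

**Theorem 1.** *Let $\mathcal I$ satisfy Conditions 1 and 2, and let $\sigma\ge\epsilon_1+\epsilon_2$. Define*
$$M^\star=(A_{11}-\tau)_+\oplus0,\qquad \mu=\tau-\frac{\sigma+\epsilon_1}{(1-4\rho)^2},\qquad \beta=\|(\Lambda_{22}-\mu)_+\|_F .$$
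*Then $M$ and its orthonormal eigenpairs $(\lambda_i,v_i)$ satisfy*

*(a) $\ \Xi(M)\le2\epsilon_1^2$,*

*(b) $\ \|M_{11}-M^\star_{11}\|_F^2\le(1+2\rho^{-2})\,\epsilon_1^2$,*

*(c) $\ \sum_i\lambda_i^2\|Qv_i\|^2\le\rho^{-2}(\epsilon_1^2+\beta^2)$.*

*Moreover, $\|M-M^\star\|_F^2\le\rho^{-2}(4\epsilon_1^2+\beta^2)$.*

*Proof.* See Appendix A.2. The remaining statements are also proved in Appendix A. ∎

Part (a) is the inequality of Jalali et al. with $\epsilon_2$ deleted and the constant halved. On its own it would also hold for $A$ or for the zero matrix, so its value comes from (b) and (c). Part (b) says that the clusters inside $\mathcal I$ survive the screening. Part (c) says that $M$ is small outside $\mathcal I$ unless the embeddings disagree there too. In particular, $\beta=0$ when $\lambda_{\max}(\Lambda_{22})\le\mu$, however strong the clusters that the embeddings share. The same $M$ serves every admissible $\mathcal I$.

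**Corollary 1.** *Let Conditions 1 and 2 hold, and let $\mu_0\ge\lambda_{\max}(\Lambda_{22})$ and $\sigma\ge\epsilon_1+\epsilon_2$. Take $\tau=\mu_0+8\sigma$ and $\rho=1/8$. Then $\|M-M^\star\|_F\le16\epsilon_1$. If $A_{11}$ has $r$ eigenvalues that are at least $\mu_0+\gamma$, where $\gamma>28\sigma$, then*
$$\Bigl(\sum_{i=1}^r\|Qv_i\|^2\Bigr)^{1/2}\le\frac{\epsilon_1}{\gamma-28\sigma}.$$
*If all columns of $M^\star$ indexed by $\mathcal I$ have norm at least $\ell>0$, then the set $\{j:\|Me_j\|\ge\ell/2\}$ differs from $\mathcal I$ in at most $(32\epsilon_1/\ell)^2$ samples.*

The requirement $\epsilon_2\ll\gamma^2$ has become $\epsilon_2\ll\gamma$, and the leakage vanishes when $\epsilon_1=0$.

**Remark 1.** Jalali et al. define the gap by $\lambda_r(\Lambda)\ge\lambda_{\max}(\Lambda_{22})+\gamma$ and obtain the leakage bound $b=2\sqrt{\epsilon_1^2+\epsilon_2}/\gamma$. If $b\le1/30$, their hypothesis implies ours, and Corollary 1 gives $\epsilon_1/((1-15b)\gamma)\le2\epsilon_1/\gamma$ in terms of their $\gamma$.

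As with SPEC, the computation can be carried out in feature space.

**Proposition 1.** *Suppose the kernels have explicit feature maps of total dimension $d$. Then $\widehat{\mathcal I}$ and the nonzero eigenpairs of $M$ can be computed in $O\bigl(nd^2+d^3+nd\log(2+\frac1{\sigma\rho})\bigr)$ operations, counting a $d\times d$ eigendecomposition as $O(d^3)$.*

> **Algorithm 1: Screened SPEC**
>
> **Input:** the two feature matrices and $\tau,\sigma,\rho$.
> 1. Compute an orthonormal basis of their joint column space.
> 2. Form $F$ and $R$ in this basis, and diagonalize $R$.
> 3. For each $j$ with $f_j\ne0$, compute $\tilde\delta_j\in[\delta_j-\rho^2,\delta_j]$ by bisection. Keep $j$ if $\tilde\delta_j\le\rho$.
>
> **Output:** the eigenpairs of $F$ restricted to the kept samples.

## 5. Limits of Spectral Comparison of Embeddings

We first show that the matrix has to change if $\epsilon_2$ is to be removed. For $\Lambda$ itself and kernels with values in $[0,1]$, the original theorem can be improved by exactly a factor of two.

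**Theorem 2.** *Under Conditions 1 and 2, $\Xi(\Lambda)\le2(\epsilon_1+\sqrt{\epsilon_2})^2$. If the kernels take values in $[0,1]$, then*
$$\Xi(\Lambda)\le2\epsilon_1^2+2\epsilon_2,$$
*and neither coefficient can be lowered while the other is kept.*

Next, we consider other spectral methods. A rule that returns a unit vector $v(A,B)$ is *basis-free* if $v(OAO^\top,OBO^\top)=\pm Ov(A,B)$ for every orthogonal $O$. An example is an eigenvector, for a simple eigenvalue, of any matrix built from $A$ and $B$ by sums, products and matrix functions. Another is the KODA optimizer when it is unique up to sign.

**Theorem 3.** *For $\gamma>0$, let*
$$T=\frac{\epsilon_1+\sqrt{\epsilon_1^2+4\gamma\epsilon_2}}{2\gamma}\le\frac{\epsilon_1}{\gamma}+\sqrt{\frac{\epsilon_2}{\gamma}},$$
*and write $H=A-2B$ and $\mu_0=\lambda_{\max}(\Lambda_{22})$.*

*(a) Under Conditions 1 and 2, every unit vector $v$ in the span of the eigenvectors of $H$ with eigenvalues at least $\mu_0+\gamma$ satisfies $v^\top\Lambda v>\mu_0$ and $\|Qv\|\le T\|Pv\|$. Also, $\lambda_r(H)\ge\lambda_r(A_{11})-2\epsilon_2$ for $r\le|\mathcal I|$.*

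*(b) Let $\gamma\le1/4$, $\epsilon_2>0$ and $T<1$. For all large even $n$ there is an instance that satisfies Conditions 1 and 2 and has $\lambda_{\max}(H)=\mu_0+\gamma$, on which every basis-free rule returns a vector with either $v^\top\Lambda v\le\mu_0$ or $\|Qv\|=T\|Pv\|$.*

Doubling the second kernel therefore replaces $\sqrt{\epsilon_2}/\gamma$ by $\sqrt{\epsilon_2/\gamma}$, and no basis-free rule that detects the mismatch does better. Screening escapes this bound because it treats the samples individually. Our last result applies to arbitrary rules.

**Theorem 4.** *(a) Let $0<p\le1$ and $0<q<1/3$, with $pn$ and $pqn$ integers. Put $\epsilon_1=p\sqrt{q(1-q)}$, $\epsilon_2=1/n$, $\mu_0=pq$ and $\gamma=p(1-2q)$. There is a pair $(A,B)$ with the following property. For every unit vector $v$, some $\mathcal I$ satisfies Conditions 1 and 2, $\lambda_{\max}(\Lambda_{22})\le\mu_0$ and $\lambda_{\max}(A_{11})=\mu_0+\gamma$, and has*
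$$\|Qv\|^2\ge(1-3q)\,\epsilon_1^2/\gamma^2 .$$

*(b) Let $\mu_0,\epsilon_2>0$ with $\mu_0+\epsilon_2\le1/2$. Consider all instances that satisfy Conditions 1 and 2 with $\epsilon_1=0$ and have $\lambda_{\max}(\Lambda_{22})\le\mu_0$. If $\tau>\mu_0+\epsilon_2$, screened SPEC with suitable $\sigma,\rho$ returns $M^\star$ on all of them. If $\tau<\mu_0+\epsilon_2$, no function of $(A,B)$ does.*

Letting $q\to0$ in (a) shows that the leading constant $1$ in Corollary 1 is optimal.

## 6. An Explicit Example

The following instance separates the three methods. Let $|\mathcal I|=k$ with $3\le k\le n/2$. Let $K_{\psi_1}$ equal $1$ within $\mathcal I$ and within $\mathcal I^c$, and $0$ between them. For orthonormal $e_0,e_1,\dots$, let $K_{\psi_2}$ be the Gram matrix of the vectors $k^{-1/2}e_0+(1-1/k)^{1/2}e_j$ for $j\in\mathcal I$ and $e_0$ for $j\notin\mathcal I$. The conditions hold with $\epsilon_1=0$ and $\epsilon_2=2/n$. Moreover, $\Lambda_{22}=0$ and $\lambda_{\max}(A_{11})=\gamma:=k/n$.

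**SPEC.** On the span of the two normalized indicator vectors, $\Lambda$ acts as
$$\frac1n\begin{bmatrix}(k-1)^2/k&-\sqrt{n-k}\\-\sqrt{n-k}&0\end{bmatrix}.$$
On the orthogonal complement it is negative semi-definite. Hence $\Lambda$ has exactly one positive eigenvalue, and its eigenvector has leakage $\sin\theta$, where
$$\tan2\theta=\frac{2k\sqrt{n-k}}{(k-1)^2}\ge\frac{\sqrt{2n}}k=\frac{\sqrt{\epsilon_2}}\gamma .$$
For $k=o(\sqrt n)$, asymptotically half of its squared norm lies outside $\mathcal I$.

**The matrix $A-2B$.** For $k>4$, Theorem 3(a) bounds the leakage of the top eigenvector by $\sqrt{2/(k-4)}$, independently of $n$.

**Screened SPEC.** Take $\tau=5/(2n)$, $\sigma=2/n$ and $\rho=1/40$. Then $\mu>0$, so $\beta=0$ and $M=M^\star$. For every $k\ge3$, the top eigenvector is exactly the normalized indicator of $\mathcal I$.

## 7. Conclusion

The weight $\epsilon_2$ of a cluster under the second embedding limits the accuracy of SPEC and of every basis-free rule. With screening, it limits only which clusters can be resolved, and the error is governed by $\epsilon_1$. Our results are theoretical, and we have not tested the method on real embeddings. Choosing $\tau$ and $\sigma$ from the data while keeping the same guarantee remains open.

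## A. Proofs

We use Weyl's inequality, Cauchy interlacing, and the fact that $0\preceq X\preceq Y$ implies both $X^{1/2}\preceq Y^{1/2}$ and $\|X\|_F\le\|Y\|_F$ (Bhatia, 1997).

### A.1. A Lipschitz lemma

**Lemma 1.** *For symmetric $N$ and $1$-Lipschitz $f:\mathbb R\to\mathbb R$,*
$$\|f(N)P-(f(N_{11})\oplus0)\|_F\le\|N_{12}\|_F .$$
*In particular, $\|f(N)_{12}\|_F\le\|N_{12}\|_F$. Each of the two sums that make up $\Xi(N)$ is at most $\|N_{12}\|_F^2$.*

*Proof.* Let $E$ be the $n\times|\mathcal I|$ inclusion matrix. For eigenpairs $(a,u)$ of $N$ and $(a',u')$ of $N_{11}$,
$$u^\top\bigl(f(N)E-Ef(N_{11})\bigr)u'=(f(a)-f(a'))\,u^\top Eu' .$$
The absolute value is at most $|a-a'|\,|u^\top Eu'|=|u^\top(NE-EN_{11})u'|$. Summing the squares over orthonormal eigenbases proves the inequality, because $\|NE-EN_{11}\|_F=\|N_{12}\|_F$. The bound on $f(N)_{12}$ follows by keeping only the rows in $\mathcal I^c$.

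For $f=\operatorname{dist}(\cdot,\operatorname{spec}N_{11})$ we have $f(N_{11})=0$, and $\|f(N)P\|_F^2$ is the first sum in $\Xi(N)$. Exchanging $\mathcal I$ and $\mathcal I^c$ bounds the second. ∎

### A.2. Proof of Theorem 1

Applying Lemma 1 to $A$ gives
$$\|FP-M^\star\|_F\le\epsilon_1,\qquad \|WP-((\tau-A_{11})_+\oplus0)\|_F\le\epsilon_1,\qquad \|F_{12}\|_F,\ \|W_{12}\|_F\le\epsilon_1. \tag{1}$$

**Part (a).** Zeroing entries does not increase a Frobenius norm, so $\|M_{12}\|_F\le\|F_{12}\|_F\le\epsilon_1$. Now apply Lemma 1 to $M$.

**Part (b).** Let $z$ lie in the range of $M^\star$, with $\|z\|\le1$. Then $z=Pz$, and $(\tau-A_{11})_+\oplus0$ annihilates $z$. By (1), $\|Wz\|\le\epsilon_1$. Hence $z^\top Rz\le\epsilon_2+\epsilon_1\le\sigma$, that is, $z\in\mathcal E$.

Write $g_j=M^\star e_j$. We claim that
$$\|f_j-g_j\|\ge\rho\|g_j\|\qquad\text{for all } j\in\mathcal I\setminus\widehat{\mathcal I}. \tag{2}$$
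This is clear if $f_j=0$ or $g_j=0$. Otherwise, let $\alpha$ be the angle between the lines they span. The projection of $f_j/\|f_j\|$ onto the line of $g_j$ belongs to $\mathcal E$ by the previous paragraph. So $\sin\alpha\ge\delta_j>\rho$, and (2) follows from $\|f_j-g_j\|\ge\|g_j\|\sin\alpha$.

By (1) and (2), $\sum_{j\in\mathcal I\setminus\widehat{\mathcal I}}\|g_j\|^2\le\epsilon_1^2/\rho^2$. An entry of $M_{11}-M^\star_{11}$ equals the corresponding entry of $F-M^\star$ if both of its indices are kept. These entries contribute at most $\epsilon_1^2$ to the squared norm. Every other entry equals that of $-M^\star$ and lies in a discarded row or column. These contribute at most $2\epsilon_1^2/\rho^2$, which proves (b).

**Part (c).** The left side equals $\|MQ\|_F^2$, which is at most $\sum_{j\in\widehat{\mathcal I}\setminus\mathcal I}\|f_j\|^2$. The indices with $\|Pf_j\|>\rho\|f_j\|$ contribute at most $\|F_{12}\|_F^2/\rho^2\le\epsilon_1^2/\rho^2$. Let $\mathcal J$ be the set of the other indices in $\widehat{\mathcal I}\setminus\mathcal I$. It remains to prove
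$$\sum_{j\in\mathcal J}\|f_j\|^2\le\beta^2/\rho^2. \tag{3}$$
Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $R_{22}$ with eigenvalues at most $\tau-\mu$, padded with zeros on $\mathcal I$.

*Step 1: $\|\Pi f_j\|^2\ge\rho\|f_j\|^2$ for $j\in\mathcal J$.* Put $w=f_j/\|f_j\|$, so that $\|Pw\|\le\rho$. Let $z$ be the point of $\mathcal E$ nearest to $w$. Then $\|z-w\|\le\rho+\rho^2$. Also $\|z\|\le1$, because $\mathcal E$ is closed, convex and contains $0$. Write $x=Pz$ and $y=Qz$, and note that $\|x\|\le2\rho+\rho^2$.

The matrix $R'=B+QWQ$ is PSD. Using $W\succeq0$, (1) and $2\|x\|\|y\|\le1$, we get
$$z^\top R'z=z^\top Rz-x^\top Wx-2x^\top Wy\le\sigma+\epsilon_1 .$$
Furthermore, $x^\top R'x=x^\top Bx\le\sigma\|x\|^2$ and $y^\top R'y=y^\top Ry$. The triangle inequality for the seminorm defined by $R'$ gives
$$\sqrt{y^\top Ry}\le\sqrt{\sigma+\epsilon_1}\,(1+\|x\|)\le\sqrt{\sigma+\epsilon_1}\,(1+\rho)^2 .$$
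Since $y^\top Ry\ge(\tau-\mu)\|y-\Pi y\|^2$, the definition of $\mu$ yields $\|y-\Pi y\|\le(1-4\rho)(1+\rho)^2$. Therefore
$$\|Qw-\Pi y\|\le\rho+\rho^2+(1-4\rho)(1+\rho)^2=1-\rho-6\rho^2-4\rho^3\le1-\rho .$$
Step 1 now follows from
$$1-\|\Pi w\|^2\le\|w-\Pi y\|^2=\|Pw\|^2+\|Qw-\Pi y\|^2\le\rho^2+(1-\rho)^2\le1-\rho .$$

*Step 2: $\|\Pi F\Pi\|_F\le\beta$.* We have $F=A-\tau+W=\Lambda-\tau+R$ and $\Pi R\Pi\preceq(\tau-\mu)\Pi$. Since $\Pi=Q\Pi$,
$$0\preceq\Pi F\Pi\preceq\Pi(\Lambda-\mu)\Pi\preceq\Pi\bigl(0\oplus(\Lambda_{22}-\mu)_+\bigr)\Pi .$$
The last matrix has Frobenius norm at most $\beta$.

*Step 3: summing over $\mathcal J$.* Let $G=(\sum_{j\in\mathcal J}f_jf_j^\top)^{1/2}$, so that $\|G\|_F^2=\sum_{j\in\mathcal J}\|f_j\|^2$. From $G^2\preceq F^2$ we get $G\preceq F$, and Step 2 gives $\|\Pi G\Pi\|_F\le\beta$. By Step 1 and Cauchy–Schwarz,
$$\rho\|G\|_F^2\le\operatorname{Tr}(\Pi G^2)=\operatorname{Tr}\bigl(G^{1/2}\Pi G^{1/2}\,G\bigr)\le\|G^{1/2}\Pi G^{1/2}\|_F\,\|G\|_F .$$
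The symmetric matrices $G^{1/2}\Pi G^{1/2}$ and $\Pi G\Pi$ have the same nonzero eigenvalues. Hence $\|G\|_F\le\beta/\rho$, which is (3).

**The final bound.** Combining the three parts,
$$\|M-M^\star\|_F^2=\|M_{11}-M_{11}^\star\|_F^2+\|M_{21}\|_F^2+\|MQ\|_F^2\le\frac{(3+2\rho^2)\epsilon_1^2+\beta^2}{\rho^2}.$$
Since $2\rho^2<1$, the theorem follows. ∎

### A.3. Proof of Corollary 1 and Remark 1

The block $\Lambda_{22}$ has zero trace, so $\mu_0\ge0$ and $\tau>0$. We have $\mu=\tau-4(\sigma+\epsilon_1)\ge\mu_0$, so $\beta=0$ and $\|M-M^\star\|_F\le16\epsilon_1$.

By interlacing, Weyl's inequality and Theorem 1(b),
$$\lambda_r(M)\ge\lambda_r(M_{11})\ge\gamma-8\sigma-\sqrt{129}\,\epsilon_1\ge\gamma-20\sigma .$$
By Theorem 1(c), $\|M_{22}\|\le\|MQ\|_F\le8\sigma$. Thus $\operatorname{dist}(\lambda_i,\operatorname{spec}M_{22})\ge\gamma-28\sigma$ for $i\le r$. By Lemma 1, the second sum in $\Xi(M)$ is at most $\epsilon_1^2$, which proves the leakage bound. Each misclassified sample gives a column of $M-M^\star$ of norm at least $\ell/2$, which proves the last claim.

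For Remark 1, take $\mu_0=\lambda_{\max}(\Lambda_{22})$ and $\sigma=\epsilon_1+\epsilon_2$. Appendix A.5 shows that $\|\Lambda_{12}\|\le\epsilon_1+\sqrt{\epsilon_2}\le b\gamma/\sqrt2$. By Weyl's inequality, $\Lambda_{11}\oplus\Lambda_{22}$ has $r$ eigenvalues at least $\mu_0+\gamma'$, where $\gamma'=(1-b/\sqrt2)\gamma$. They exceed $\mu_0$, so they belong to $\Lambda_{11}$, and $\Lambda_{11}\preceq A_{11}$. Since $\gamma\le1$, we have $\sigma\le(b/2+b^2/4)\gamma$. For $b\le1/30$ this gives $\gamma'-28\sigma\ge(1-15b)\gamma$. ∎

### A.4. Proof of Proposition 1

We may assume $\tau<1$, as otherwise $F=0$. A thin QR factorization of the concatenated feature matrices gives $A=U\tilde AU^\top$ and $B=U\tilde BU^\top$, where $U$ has at most $d$ orthonormal columns. Put $\tilde R=\tilde B+(\tau-\tilde A)_+$. Then
$$F=U(\tilde A-\tau)_+U^\top,\qquad R=U\tilde RU^\top+\tau(1-UU^\top).$$
Each $f_j$ lies in the range of $U$. So does the point of $\mathcal E$ nearest to $f_j/\|f_j\|$, because $UU^\top$ maps $\mathcal E$ into itself. The coordinates of all columns in an eigenbasis of $\tilde R$ cost $O(nd^2+d^3)$ in total.

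Let $r_k\in[0,2]$ be the eigenvalues of $\tilde R$, and let $w$ be the coordinate vector of a normalized column. If $\sum_kr_kw_k^2\le\sigma$, then $\delta_j=0$. Otherwise, by Lagrange multipliers, the nearest point is $z(t^\star)$, where $z_k(t)=w_k/(1+tr_k)$ and $t^\star>0$ solves $\sum_kr_kz_k(t)^2=\sigma$.

The left side of this equation is decreasing and at most $1/(4t)$, so $t^\star\le1/(4\sigma)$. The function $\|w-z(t)\|$ is increasing and $2$-Lipschitz. After $O(\log(2+\frac1{\sigma\rho}))$ bisection steps of cost $O(d)$, its value at the left endpoint lies in $[\delta_j-\rho^2,\delta_j]$. Hence Algorithm 1 produces a set allowed by Definition 1.

Finally, $M=\hat U(\tilde A-\tau)_+\hat U^\top$, where $\hat U$ is $U$ with the discarded rows set to zero. A second QR factorization reduces its eigendecomposition to dimension at most $d$. ∎

### A.5. Proof of Theorem 2

Write $B=\Psi\Psi^\top$, and let $\Psi_1,\Psi_2$ be the row blocks of $\Psi$. Then
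$$\|B_{12}\|_F^2\le\|\Psi_1\|^2\|\Psi_2\|_F^2=\|B_{11}\|\operatorname{Tr}B_{22}\le\epsilon_2,$$
a bound already obtained by Jalali et al. Hence $\|\Lambda_{12}\|_F\le\epsilon_1+\sqrt{\epsilon_2}$. For nonnegative kernels, $\langle A_{12},B_{12}\rangle\ge0$, so $\|\Lambda_{12}\|_F^2\le\epsilon_1^2+\epsilon_2$. Lemma 1 gives both upper bounds.

For sharpness, take small positive rationals $\epsilon_1$ and $\sqrt{\epsilon_2}$, and put $q=3(\epsilon_1+\sqrt{\epsilon_2})$ and $m=1-2q-\epsilon_2$. Split the samples into groups $G_1,\dots,G_4$ of sizes $qn,\ qn,\ \epsilon_2n,\ mn$, and let $\mathcal I=G_1\cup G_3$. Define the kernels as follows.

- $K_{\psi_1}$ equals $1$ within each group, $\epsilon_1/q$ between $G_1$ and $G_2$, and $0$ elsewhere.
- $K_{\psi_2}$ is the direct sum of the identity on $G_1\cup G_2$ and the all-ones matrix on $G_3\cup G_4$.

Both are PSD with entries in $[0,1]$, and both conditions hold with equality. The blocks $\Lambda_{11}$ and $\Lambda_{22}$ have the same spectrum $\{q-\frac1n,0,-\frac1n\}$. For large $n$, the eigenvalues of $\Lambda$ outside this set are $q-\frac1n\pm\epsilon_1$ and $\pm\sqrt{m\epsilon_2}$. So $\Xi(\Lambda)\to2\epsilon_1^2+2m\epsilon_2$ as $n\to\infty$. Letting $\epsilon_1=\sqrt{\epsilon_2}\to0$, so that $m\to1$, shows that neither coefficient can be lowered. ∎

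### A.6. Proof of Theorem 3

**Part (a).** Let $\mathcal V$ be the span in the statement, and assume it is nonzero. Every unit $v\in\mathcal V$ has $v^\top\Lambda v\ge v^\top Hv\ge\mu_0+\gamma$.

For the leakage, it suffices to treat a unit $v\in\mathcal V$ that maximizes $\|Qv\|$. Write $x=Pv$ and $y=Qv$. By maximality, the orthogonal projection of $y$ onto $\mathcal V$ is $\|y\|^2v$. Since $\mathcal V$ is invariant under $H$,
$$y^\top(H-\mu_0)v=\|y\|^2\,v^\top(H-\mu_0)v\ge\gamma\|y\|^2 .$$
On the other hand, the weight $2$ completes a square:
$$y^\top(H-\mu_0)v=y^\top Ax+y^\top(\Lambda-\mu_0)y+x^\top Bx-v^\top Bv\le\epsilon_1\|x\|\|y\|+\epsilon_2\|x\|^2 .$$
As $T$ is the larger root of $\gamma T^2=\epsilon_1T+\epsilon_2$, we conclude that $\|y\|\le T\|x\|$. The eigenvalue bound follows from interlacing and $H_{11}\succeq A_{11}-2\epsilon_2$.

**A lifting construction.** Let $n=2k\ge4$ and $|\mathcal I|=k$. Let $u_1,u_2$ be the normalized indicators of $\mathcal I$ and $\mathcal I^c$. For a $2\times2$ PSD matrix $C$ with diagonal entries at most $1/2$, put
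$$L(C)=\sum_{a,b=1}^2C_{ab}\,u_au_b^\top+\frac{\frac12-C_{11}}{k-1}(P-u_1u_1^\top)+\frac{\frac12-C_{22}}{k-1}(Q-u_2u_2^\top).$$
This matrix is PSD with diagonal entries $1/n$, so $nL(C)$ is a normalized kernel matrix. It acts as $C$ on the plane spanned by $u_1,u_2$. Its eigenvalues on the orthogonal complement lie in $[0,\frac1{n-2}]$, and $\|L(C)_{12}\|_F=|C_{12}|$.

**Part (b).** Let $c=(T,1)^\top$ and
$$A=L\Bigl(2\gamma-\frac{\epsilon_1}{T}cc^\top\Bigr),\qquad B=L\Bigl(\frac{\epsilon_2}{T^2}cc^\top\Bigr).$$
Both arguments are admissible, since $\epsilon_1/T+\epsilon_2/T^2=\gamma\le1/4$ and $T<1$. On the plane, $\Lambda$ acts as $2\gamma-\gamma cc^\top$. For large $n$ we therefore have
$$\|A_{12}\|_F=\epsilon_1,\qquad\|B_{11}\|=\epsilon_2,\qquad\mu_0=\gamma,\qquad\lambda_{\max}(H)=2\gamma .$$

The unit vectors $w_1\propto u_1-Tu_2$ and $w_2\propto Tu_1+u_2$ are common eigenvectors of $A$ and $B$. So conjugation by each reflection $O_i=1-2w_iw_i^\top$ fixes the pair $(A,B)$. A basis-free output $v$ must then satisfy $O_iv=\pm v$, which means that it is parallel or orthogonal to each $w_i$. There are three cases.

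- If $v=\pm w_1$, then $\|Qv\|=T\|Pv\|$.
- If $v=\pm w_2$, then $v^\top\Lambda v=\gamma(1-T^2)\le\mu_0$.
- If $v$ is orthogonal to both, then $v^\top\Lambda v\le\frac1{n-2}\le\mu_0$.

This proves (b). The instance has negative kernel values when $\epsilon_1>0$, as the cosine kernel permits. For $\epsilon_1=0$ and large $n$, all its kernel values lie in $[0,1]$. ∎

### A.7. Proof of Theorem 4

**Part (a).** Let $K_{\psi_2}$ be the identity. Let $K_{\psi_1}$ be the direct sum of the all-ones matrix on a set $\mathcal C$ of size $pn$ and the identity on the other samples. Every $\mathcal I\subset\mathcal C$ of size $(1-q)pn$ has
$$\|A_{12}\|_F=\epsilon_1,\qquad\|B_{11}\|=\tfrac1n,\qquad\lambda_{\max}(\Lambda_{22})=pq-\tfrac1n,\qquad\lambda_{\max}(A_{11})=p(1-q).$$
If such an $\mathcal I$ is chosen uniformly at random, each sample lies outside it with probability at least $q$. Hence, for any fixed unit vector $v$, some choice has
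$$\|Qv\|^2\ge q=\frac{(1-2q)^2}{1-q}\cdot\frac{\epsilon_1^2}{\gamma^2}\ge(1-3q)\frac{\epsilon_1^2}{\gamma^2}.$$

**Part (b).** If $\tau>\mu_0+\epsilon_2$, take $\sigma=\epsilon_2$ and choose $\rho$ so small that $\epsilon_2/(1-4\rho)^2\le\tau-\mu_0$. Then $\beta=0$, and Theorem 1 gives $M=M^\star$.

If $\tau<\mu_0+\epsilon_2$, let $A=L(\operatorname{diag}(\mu_0+\epsilon_2,\mu_0+\epsilon_2))$ and $B=L(\operatorname{diag}(\epsilon_2,\epsilon_2))$, with $n$ large. Each half of the samples satisfies the hypotheses on $\mathcal I$. The two corresponding targets $M^\star$ are nonzero and have disjoint supports, so no function of $(A,B)$ equals both. ∎
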